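\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\imp{\rightarrow_p}
\def\vp{\vee_p}
\def\enc{\mathit{enc}}
\def\dec{\mathit{dec}}
\def\crack{\mathit{crack}}
\def\gr{\mathit{gr}}
\def\ff{\mathbf{f}}
\def\PP{\mathbf{P}}
\def\Th{\mathrm{Th}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent {\bf Proof. }}
\def\com{\par\medskip\noindent{\bf Comment. }}
\def\fin{\hfill\rule{1ex}{1ex}\par\medskip}

\title{Short proofs for the encryption semantics\\ of primal infon logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V.~N.~Krupski showed that modal-free propositional primal infon logic,
over countably many atoms, is sound and complete for a semantics in
which formulas denote strings and implication denotes encryption. We
prove this in a few lines by putting formulas in bijection with all
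strings. The same proof covers his three extensions: by a superuser
password, by a universal key and by group keys. His two further
theorems, that the logic of the universal key is decidable in linear
time on a random access machine and that group keys emulate this key,
are derived from one elementary inversion lemma.
\end{abstract}

\section{Introduction}

Primal infon logic (\cite{GN}, \cite{BG}, \cite{CG}) describes what an
agent can extract from the pieces of information, or {\em infons},
that she holds. In its basic fragment $\PP$, infons are formulas built
by $\wedge$ and $\imp$ from $\top$ and a countable set $At$ of atoms.
There is one axiom, $\top$, and the rules are
$$
\frac{\varphi\quad\psi}{\varphi\wedge\psi}\,(\wedge I)\qquad
\frac{\varphi_1\wedge\varphi_2}{\varphi_i}\,(\wedge E_i)\qquad
\frac{\psi}{\varphi\imp\psi}\,({\imp}I)\qquad
\frac{\varphi\quad\varphi\imp\psi}{\psi}\,({\imp}E).
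$$
The logics $\PP[\bot]$ and $\PP[\bot_w]$ add a constant $\bot$, and
$\PP[\vp]$ adds a connective $\vp$. Their extra rules are,
respectively,
$$
\frac{\bot}{\varphi}\,(\bot E),\qquad
\frac{\bot\quad\varphi\imp\psi}{\psi}\,(\bot E_w),\qquad
\frac{\varphi_i}{\varphi_1\vp\varphi_2}\,({\vp}I_i),
$$
where $i=1,2$. In each logic a {\em theory} is a set of infons that
contains $\top$ and is closed under the rules. The least theory
containing a set $\Gamma$, finite or not, is denoted by $\Th(\Gamma)$.
Thus $\Gamma\vdash\varphi$ means $\varphi\in\Th(\Gamma)$.

Krupski \cite{Kr} interprets infons as strings, conjunction as
pairing, and $\varphi\imp\psi$ as the encryption of $\psi$ under the
key $\varphi$. His main theorem is that $\PP$ and the three extensions
are sound and complete for this semantics
(\cite[Theorems 2.4, 3.2 and Section 5]{Kr}; all references are to the
arXiv text).

The completeness proof in \cite{Kr} codes an infon by its spelling and
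closes the code of a theory under the string operations. Any string
may serve as a key, so the closure contains ill-formed strings, and
one must show that they do not release the code of a new infon. This
is done by parsing all strings of a derivation and replacing their
unparsed parts by a fresh atom. For $\PP$ the proof then invokes the
quasi-boolean completeness theorem of \cite{BG}.

\par\medskip\noindent
{\bf Example.} Ill-formed keys do need care. Suppose that the pair of
$x,y$ is the word $(x\wedge y)$ and that the encryption of $y$ under
$x$ is the word $(x\imp y)$, as in \cite[formula (3)]{Kr}. Take any
string $s$ and encrypt $\top$ under the key $s\wedge\top$, written
without brackets. The result
$$
(s\wedge\top\imp\top)
$$
is also a pair with first component $s$. So an agent who knows $\top$
obtains every string. Before the parsing argument can be used, this
coding has to be made uniquely decodable on all strings. \fin

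We avoid the difficulty by having no ill-formed strings. If the coding
is a bijection between infons and strings, then the code of a theory
is already closed, and it is the required countermodel. No closure has
to be analysed, no derivation is transformed, and no other
completeness theorem is used. Section~\ref{SEM} gives this proof for
$\PP$, and Section~\ref{BOT} for $\PP[\bot]$ and $\PP[\bot_w]$.

In Section~\ref{ALG} we prove an inversion lemma and obtain from it
the linear time bound for $\PP[\bot_w]$ (\cite[Theorem 4.4]{Kr}),
without assuming such a bound for $\PP$. Linear time recognition of
equal subformulas, which \cite{Kr} also uses, is needed there. It is
the only result that we import.

Section~\ref{DISJ} treats completeness for $\PP[\vp]$ and the
reduction of $\PP[\bot_w]$ to $\PP[\vp]$ (\cite[Theorem 5.1]{Kr}). The
original proof of the reduction uses the locality theorem of
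\cite{CG}, a criterion in terms of positive atoms, and the tracing of
occurrences through a shortest derivation. Ours is one induction and
one application of the inversion lemma.

The tools are old. Using a theory in the formula algebra as a model is
Lindenbaum's method. Gurevich and Blass \cite[Section 3.2]{GB} use a
term algebra for a different, semilattice semantics of $\PP$, and
messages are treated as terms in the Dolev--Yao model \cite{DY}.
Bijective numberings of terms are standard (see, e.g., \cite{Ta}). The
inversion lemma is a form of Prawitz's inversion principle \cite{Pr}
and is close to Paulson's identity
$\mathrm{analz}(\mathrm{synth}\,H)=\mathrm{analz}\,H\cup\mathrm{synth}\,H$
\cite{Pa}. The algorithm follows the familiar pattern of locality and
Horn propagation (\cite{DG}, \cite{Mc}, \cite{GN}, \cite{CG}). Our
contribution is the use of these tools to shorten the proofs of
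Krupski's theorems.

\section{Bijective semantics for $\PP$}\label{SEM}

We recall the definitions from \cite{Kr}. Let $\Sigma$ be a nonempty
finite alphabet. An {\em infon algebra} consists of a nonempty set
$E\subset\Sigma^*$ of public strings, total binary operations
$\pi,\enc$ on $\Sigma^*$, and possibly partial operations $l,r,\dec$
such that, for all strings $x,y$,
\begin{equation}\label{LAWS}
l(\pi(x,y))=x,\qquad r(\pi(x,y))=y,\qquad \dec(x,\enc(x,y))=y.
\end{equation}
No cryptographic strength is required of $\enc$.

\begin{defin}\rm
A set $M$ of strings is {\em closed} if $E\subseteq M$ and, for all
strings $a,b$,
\begin{enumerate}
\item $a,b\in M\Leftrightarrow\pi(a,b)\in M$,
\item $a,\enc(a,b)\in M\Rightarrow b\in M$,
\item $b\in M\Rightarrow\enc(a,b)\in M$.
\end{enumerate}
\end{defin}

\begin{defin}\rm
An {\em interpretation} $I$ is an infon algebra together with a map
$v$ from infons to strings such that $v(\top)\in E$ and
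\begin{equation}\label{HOM}
\pi(v(\varphi),v(\psi))=v(\varphi\wedge\psi),\qquad
\enc(v(\varphi),v(\psi))=v(\varphi\imp\psi).
\end{equation}
If $M$ is closed, then $\langle I,M\rangle$ is called a {\em model}.
\end{defin}

Call an interpretation {\em bijective} if $v$ is a bijection onto the
set of all strings and $E=\{v(\top)\}$.

\begin{lem}\label{EXIST}
A bijective interpretation exists.
\end{lem}
\proof The infons and the strings form two countably infinite sets.
Take any bijection $v$ between them, put $E=\{v(\top)\}$, and read
(\ref{HOM}) as the definition of $\pi$ and $\enc$. These operations
are well defined and total because $v$ is a bijection. The partial
operations
$$
\begin{array}{c}
l(v(\varphi\wedge\psi))=v(\varphi),\qquad
r(v(\varphi\wedge\psi))=v(\psi),\\[3pt]
\dec(v(\varphi),v(\varphi\imp\psi))=v(\psi)
\end{array}
$$
are well defined because $v$ is injective, and they satisfy
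(\ref{LAWS}). \fin

\begin{lem}\label{DICT}
{\rm (a)} In any interpretation, if $M$ is closed then $v^{-1}(M)$ is
a theory.
{\rm (b)} In a bijective interpretation, if $T$ is a theory then
$v(T)$ is closed.
\end{lem}
\proof Let $M$ be a set of strings and $T=v^{-1}(M)$. By (\ref{HOM}),
conditions 1--3 for $a=v(\varphi)$, $b=v(\psi)$ read
$$
\begin{array}{c}
\varphi,\psi\in T\Leftrightarrow(\varphi\wedge\psi)\in T,\\[3pt]
\varphi,(\varphi\imp\psi)\in T\Rightarrow\psi\in T,\qquad
\psi\in T\Rightarrow(\varphi\imp\psi)\in T.
\end{array}
$$
These are exactly the rules of $\PP$. Also, $E\subseteq M$ implies
$\top\in T$. This proves (a). In a bijective interpretation $M=v(T)$,
all strings $a,b$ have the above form, and $E\subseteq M$ is
equivalent to $\top\in T$. This proves (b). \fin

\begin{theo}\label{MAIN}
In $\PP$, we have $\Gamma\vdash\varphi$ iff every model
$\langle I,M\rangle$ with $v(\Gamma)\subseteq M$ has
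$v(\varphi)\in M$.
\end{theo}
\proof In such a model $v^{-1}(M)$ is a theory containing $\Gamma$, so
it contains $\Th(\Gamma)$. Conversely, take a bijective $I$ and
$M=v(\Th(\Gamma))$. This set is closed and contains $v(\Gamma)$. Since
$v$ is injective, it contains $v(\varphi)$ only if
$\Gamma\vdash\varphi$. \fin

This completes the proof for $\PP$. We also record the refinement
given in \cite[Lemma 2.5, Theorem 2.6]{Kr}. An interpretation is
{\em plain} if $v$ is injective and, for each theory $T$, the least
closed superset of $v(T)$ contains no value of $v$ outside $v(T)$.

\begin{theo}\label{PLAIN}
Plain interpretations exist. For every plain $I$ and every $\Gamma$
there is a model $\langle I,M\rangle$ with $v^{-1}(M)=\Th(\Gamma)$.
\end{theo}
\proof A bijective interpretation is plain, since $v(T)$ is itself
closed. For any plain $I$, the least closed superset $M$ of
$v(\Th(\Gamma))$ has the stated property by the definition of
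plainness. \fin

\com The bijection can be explicit. Let $\Sigma=\{0,1\}$, let $At$ be
infinite, and identify strings with natural numbers in
length-lexicographic order. Number $\top$ and the atoms by
$0,3,6,\ldots$, and put
$$
\pi(x,y)=3c(x,y)+1,\qquad \enc(x,y)=3c(x,y)+2,
$$
where $c$ is Cantor's pairing bijection. As $c(x,y)\geq\max(x,y)$,
induction shows that each number is the value of exactly one infon.
All five operations of this algebra are computable in polynomial time.

\section{The two backdoor constants}\label{BOT}

For $\PP[\bot]$ and $\PP[\bot_w]$ the semantics of \cite{Kr} uses
strings over $\Sigma_\bot=\Sigma\cup\{\ff\}$, where $\ff$ is a new
letter. It requires that $v(\bot)=\ff$, that $E$ and $v(At)$ lie in
$\Sigma^*$, and that the operations send arguments from $\Sigma^*$ to
values in $\Sigma^*$ whenever defined. Closed sets obey one more
condition, for all $a,b\in\Sigma_\bot^*$:
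$$
\begin{array}{lll}
4. & \ff\in M\Rightarrow a\in M
   & \mbox{for $\PP[\bot]$ (superuser password)},\\[3pt]
4'. & \ff,\enc(a,b)\in M\Rightarrow b\in M
   & \mbox{for $\PP[\bot_w]$ (universal key)}.
\end{array}
$$
An algebra for $\PP[\bot_w]$ also carries a partial operation with
$\crack(\ff,\enc(a,b))=b$.

\begin{theo}\label{MAINBOT}
Theorems \ref{MAIN} and \ref{PLAIN} hold for $\PP[\bot]$ and for
$\PP[\bot_w]$.
\end{theo}
\proof It suffices to extend the two lemmas. In Lemma~\ref{EXIST}
choose the bijection $v$ so that it maps the infons without $\bot$
onto $\Sigma^*$, maps the other infons onto
$\Sigma_\bot^*\setminus\Sigma^*$, and sends $\bot$ to $\ff$. This is
possible because all four sets are countably infinite. The operations
preserve $\Sigma^*$, since the infons without $\bot$ are closed under
the connectives and under taking subformulas. For $\PP[\bot_w]$ put
$\crack(\ff,v(\varphi\imp\psi))=v(\psi)$.

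In Lemma~\ref{DICT}, conditions 4 and $4'$ for $a=v(\varphi)$,
$b=v(\psi)$ say exactly that $T$ is closed under $(\bot E)$ and
$(\bot E_w)$, respectively. \fin

\section{Deciding $\PP[\bot_w]$ in linear time}\label{ALG}

Call the axiom $\top$ and the instances of $I$-rules
{\em introductions}, and the instances of $E$-rules
{\em eliminations}. The {\em major premise} of $(\wedge E_i)$,
$({\imp}E)$ or $(\bot E_w)$ is the conjunction or implication that is
taken apart. For a set $X$ of infons, let $X^+$ be its closure under
the introductions of the logic at hand.

\begin{lem}[Inversion]\label{INV}
Let the logic be $\PP$, $\PP[\bot_w]$ or $\PP[\vp]$. Suppose that $X$
contains the conclusion of every elimination whose premises are in
$X^+$ and whose major premise is in $X$. Then $X^+$ is a theory.
\end{lem}
\proof Consider an elimination with premises in $X^+$. If its major
premise is in $X$, the hypothesis applies. Otherwise the major premise
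was obtained by $(\wedge I)$ or $({\imp}I)$ from members of $X^+$, and
the conclusion of the elimination is one of those members. \fin

Fix a finite $\Gamma$ and an infon $\varphi$ of $\PP[\bot_w]$. Let $U$
be the set of subformulas of members of
$\Gamma\cup\{\varphi,\top,\bot\}$. An introduction or elimination is
{\em local} if its premises and conclusion lie in $U$. Let
$X\subseteq U$ be the closure of $\Gamma$ under the local instances.

\begin{lem}\label{LOCAL}
$\Gamma\vdash\varphi$ in $\PP[\bot_w]$ iff $\varphi\in X$.
\end{lem}
\proof Clearly $X\subseteq\Th(\Gamma)$. An introduction with
conclusion in $U$ is local, so $X^+\cap U=X$ by induction on infons.
An elimination with major premise in $X$ is local too. If its premises
are in $X^+$, they are therefore in $X$, and so is its conclusion. By
Lemma~\ref{INV}, $X^+$ is a theory. It contains $\Gamma$, hence
$\Th(\Gamma)\cap U\subseteq X^+\cap U=X$. \fin

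Time is measured on the standard random access machine, with the input
conventions of \cite[Section 5]{CG}. We use the following syntactic
fact from that section. Given a list of formulas, one can in linear
time build their parse trees and give each node a pointer to a
representative node, so that two nodes have the same representative
iff they are occurrences of the same formula.

\begin{theo}\label{LINEAR}
Derivability from a finite set of infons in $\PP[\bot_w]$ is decidable
in linear time.
\end{theo}
\proof Apply the quoted fact to $\Gamma,\varphi,\top,\bot$ and name
the members of $U$ by their representatives. Each conjunction in $U$
yields one instance of each of $(\wedge I)$, $(\wedge E_1)$,
$(\wedge E_2)$. Each implication in $U$ yields one instance of each of
$({\imp}I)$, $({\imp}E)$, $(\bot E_w)$. Apart from the axiom, these are
all the local instances. In one pass we list them and attach each to
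its premises.

Mark $\top$ and the members of $\Gamma$. An infon is put in a queue
when it is first marked. When it leaves the queue, inspect the
instances attached to it, and mark the conclusion of each one whose
premises are all marked. When the queue is empty, the marked set is
$X$, and Lemma~\ref{LOCAL} gives the answer. There are at most $3|U|$
listed instances, and each is inspected at most twice. \fin

\section{Group keys and emulation of the universal key}\label{DISJ}

For $\PP[\vp]$ an infon algebra has one more total binary operation
$\gr$ on $\Sigma^*$, which forms group keys. Interpretations satisfy
\begin{equation}\label{GR}
\gr(v(\varphi),v(\psi))=v(\varphi\vp\psi),
\end{equation}
and closed sets satisfy conditions 1--3 and, for all strings $a,b$,
$$
5.\quad (a\in M\mbox{ or }b\in M)\Rightarrow\gr(a,b)\in M.
$$

\begin{theo}
Theorems \ref{MAIN} and \ref{PLAIN} hold for $\PP[\vp]$.
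\end{theo}
\proof In Lemma~\ref{EXIST} take (\ref{GR}) as the definition of
$\gr$. In Lemma~\ref{DICT}, condition 5 for $a=v(\varphi)$,
$b=v(\psi)$ says exactly that $T$ is closed under $({\vp}I_i)$. \fin

Now regard $\bot$ as an ordinary atom of $\PP[\vp]$. Krupski's
translation from $\PP[\bot_w]$ leaves $\top$, $\bot$ and the atoms
unchanged, and adds $\bot$ to every key:
$$
(\varphi\wedge\psi)^*=\varphi^*\wedge\psi^*,\qquad
(\varphi\imp\psi)^*=(\bot\vp\varphi^*)\imp\psi^*.
$$
It is applied to sets elementwise. The translation is computable in
linear time and injective, and none of its values is a disjunction.

\begin{theo}\label{REDUCTION}
For all $\Gamma$ and $\varphi$ in the language of $\PP[\bot_w]$, we
have $\Gamma\vdash\varphi$ in $\PP[\bot_w]$ iff
$\Gamma^*\vdash\varphi^*$ in $\PP[\vp]$.
\end{theo}
\proof ``Only if''. The translation preserves $\top$, $(\wedge I)$,
$(\wedge E_i)$ and $({\imp}I)$. It turns each of $({\imp}E)$ and
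$(\bot E_w)$ into $({\vp}I_i)$ followed by $({\imp}E)$.

``If''. Let $T=\Th(\Gamma)$ in $\PP[\bot_w]$, put $X=T^*$, and form
$X^+$ in $\PP[\vp]$. We show by induction on $\psi$ that
\begin{equation}\label{BACK}
\psi^*\in X^+\ \Rightarrow\ \psi\in T.
\end{equation}
If $\psi^*\in X$, this follows from injectivity. Otherwise $\psi^*$
was obtained by an introduction. So either $\psi=\top$, or
$\psi=\psi_1\wedge\psi_2$ with $\psi_1^*,\psi_2^*\in X^+$, or
$\psi=\psi_1\imp\psi_2$ with $\psi_2^*\in X^+$. The induction
hypothesis and the corresponding introduction give $\psi\in T$.

Next we check the hypothesis of Lemma~\ref{INV} for $\PP[\vp]$. A
conjunction in $X$ has both conjuncts in $X$, because $T$ is a theory.
An implication in $X$ has the form $(\bot\vp\psi^*)\imp\chi^*$ with
$(\psi\imp\chi)\in T$. Suppose that its key $\bot\vp\psi^*$ is in
$X^+$. Since $X$ contains no disjunction, $\bot$ or $\psi^*$ is in
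$X^+$. By (\ref{BACK}), $\bot$ or $\psi$ is in $T$. Then $(\bot E_w)$
or $({\imp}E)$ gives $\chi\in T$, that is, $\chi^*\in X$.

Thus $X^+$ is a theory of $\PP[\vp]$ containing $\Gamma^*$. If
$\Gamma^*\vdash\varphi^*$, then $\varphi^*\in X^+$, and
$\varphi\in T$ by (\ref{BACK}). \fin

\end{document}
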